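# A SHORT CONVERGENCE PROOF FOR THE MODIFIED GAUSS-SEIDEL METHOD FOR *H*-MATRIX LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Miao and Zheng [Commun. Korean Math. Soc. **28** (2013), 603–613] studied the Gauss-Seidel method with the preconditioner $P_{\max}(\alpha)$ for an $H$-matrix $A$ with unit diagonal. Assuming that the entries selected by the preconditioner are nonzero, they proved that the Gauss-Seidel splitting of $P_{\max}(\alpha)A$ is a convergent $H$-splitting for $0\le\alpha_i<\beta_i$, where the $\beta_i>1$ depend on a positive weight vector. We give a short, self-contained proof of the full theorem. Each weighted absolute row sum of $I-P_{\max}(\alpha)A$ is convex in its parameter, so only the two ends of the parameter interval need to be checked. For the same matrices, we also obtain the sufficient condition $\alpha_i\ge0$, $\alpha_i\,\rho(|I-A|)<1$, which involves no weight vector.

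*Mathematics Subject Classification.* 65F10, 65F08.

*Key words and phrases.* $H$-matrix, $H$-splitting, preconditioner, modified Gauss-Seidel method, convexity.

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b, \tag{1.1}$$

where $A=(a_{i,j})$ is a nonsingular real or complex matrix of order $n\ge2$ with unit diagonal. Multiplying (1.1) by a preconditioner $P$ gives $PAx=Pb$. Write $PA=M_P-N_P$, where $M_P$ is the lower triangular part of $PA$, diagonal included. If $M_P$ is nonsingular, the modified Gauss-Seidel (MGS) method is

$$x_{m+1}=T_Px_m+M_P^{-1}Pb,\qquad T_P=M_P^{-1}N_P. \tag{1.2}$$

It converges to the solution from every starting vector precisely when the spectral radius $\rho(T_P)$ is less than one.

Preconditioners built from entries of $A$ have been studied by many authors; see [3, 4, 5, 12]. Kotakemori et al. [4] used an entry of largest modulus to the right of the diagonal in each of the first $n-1$ rows, and Zheng and Miao [12] added an entry from the last row. For $i<n$, let $k_i$ be the first index $j>i$ that maximizes $|a_{i,j}|$ over $j>i$. Let $k_n$ be the first index that maximizes $|a_{n,j}|$ over $j<n$. Miao and Zheng [8] introduced the parametrized preconditioner

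$$P_{\max}(\alpha)=I+\operatorname{diag}(\alpha_1,\dots,\alpha_n)\,S,\qquad
(S)_{i,j}=\begin{cases}-a_{i,k_i},& j=k_i,\\ 0,& j\ne k_i.\end{cases} \tag{1.3}$$

In their notation, $S=S_{\max}+R_{\max}$. Their main result [8, Theorem 3.3] concerns an $H$-matrix $A$ with all $a_{i,k_i}\ne0$. It says that $PA=M_P-N_P$ is an $H$-splitting and $\rho(T_P)<1$, provided that $\alpha_ia_{i,k_i}a_{k_i,i}\neq1$ and $0\le\alpha_i<\beta_i$ for all $i$, with $\beta_i$ as in (3.1) below. Parameter bounds obtained from diagonal dominance already occur in [5]. Convergence results for $H$-matrices with other preconditioners can be found in [6, 7].

The proof in [8] is the only proof of this theorem known to us. It expands the rows of $(\langle M_P\rangle-|N_P|)u$ entry by entry and makes four estimates, according as $i<n$ or $i=n$, and $\alpha_i\le1$ or $\alpha_i>1$. It then applies Fan's characterization of $M$-matrices [1] and the $H$-splitting theorem of Frommer and Szyld [2]. A separate theorem shows that $\beta_i>1$.

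Our purpose is to give a simpler proof. We keep the weight vector and the bounds of [8], but estimate the distance from $PA$ to $I$. In each row this distance is a convex function of the parameter. It is less than one at $0$, and a single triangle inequality shows that it is at most one at $\beta_i$. The entrywise expansions and all four cases disappear, and neither [1] nor [2] is needed. The only outside fact used is that an operator norm bounds the spectral radius.

Section 2 contains the notation and one elementary lemma. Section 3 proves the theorem and derives a parameter range that does not depend on the weight vector. Section 4 shows that convergence can fail at the endpoints of both ranges.

## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are understood entrywise. The comparison matrix $\langle X\rangle$ of $X=(x_{i,j})$ has diagonal entries $|x_{i,i}|$ and off-diagonal entries $-|x_{i,j}|$. For a vector $u>0$, put

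$$\|X\|_u=\max_i\frac{(|X|u)_i}{u_i}.$$

This is the operator norm induced by the vector norm $\max_i|x_i|/u_i$, so $\rho(X)\le\|X\|_u$. Clearly $|X|\le|Y|$ implies $\|X\|_u\le\|Y\|_u$.

**Definition 2.1** ([10])**.** An *$M$-matrix* is a matrix of the form $sI-G$ with $G\ge0$ and $\rho(G)<s$. An *$H$-matrix* is a matrix whose comparison matrix is an $M$-matrix.

Every $H$-matrix $A$ admits a vector $u>0$ with $\langle A\rangle u>0$. Indeed, if $\langle A\rangle=sI-G$ as above and $e=(1,\dots,1)^T$, one can take $u=\sum_{m\ge0}(G/s)^me$.

**Definition 2.2** ([2])**.** A splitting $K=M-N$ for which $\langle M\rangle-|N|$ is an $M$-matrix is an *$H$-splitting*.

The following lemma is a form of the classical diagonal dominance criterion for the Gauss-Seidel method; see [10], and [11] for related estimates of the distance from a preconditioned matrix to $I$. We include its proof.

**Lemma 2.1.** *Let $K=M-N$, where $M$ is the lower triangular part of $K$. If $\|I-K\|_u<1$ for some $u>0$, then $M$ is nonsingular, $\rho(M^{-1}N)<1$, and the splitting is an $H$-splitting.*

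*Proof.* The nonzero entries of $I-M$ and $N$ occupy different positions. Hence $|I-(M-zN)|\le|I-K|$ for every complex $z$ with $|z|\le1$. Thus $\|I-(M-zN)\|_u<1$, and $M-zN$ is nonsingular. Taking $z=0$ shows that $M$ is nonsingular. Taking $z=1/\lambda$ shows that $M^{-1}N$ has no eigenvalue $\lambda$ with $|\lambda|\ge1$.

Next, $\langle M\rangle-|N|=\langle K\rangle$. Put $W=I-\langle K\rangle$. The reverse triangle inequality gives $|W|\le|I-K|$, so $\|W\|_u<1$. In particular, the diagonal entries of $W$ exceed $-1$, while its other entries are nonnegative. Therefore $I+W\ge0$ and $\rho(I+W)<2$, so $\langle K\rangle=2I-(I+W)$ is an $M$-matrix. □

## 3. Convergence analysis

The next statement contains Theorems 3.2 and 3.3 of [8]. The hypothesis $\alpha_ia_{i,k_i}a_{k_i,i}\ne1$ made there is not required.

**Theorem 3.1.** *Let $A$ be an $H$-matrix with unit diagonal and $a_{i,k_i}\ne0$ for all $i$. Let $u>0$ be any vector with $\langle A\rangle u>0$, and put*

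$$\beta_i=\frac{u_i-\sum_{j\ne i,k_i}|a_{i,j}|u_j+|a_{i,k_i}|u_{k_i}}{|a_{i,k_i}|\sum_{j=1}^n|a_{k_i,j}|u_j},\qquad i=1,\dots,n. \tag{3.1}$$

*Then $\beta_i>1$. If $P=P_{\max}(\alpha)$ with $0\le\alpha_i<\beta_i$ for all $i$, then $M_P$ is nonsingular, $PA=M_P-N_P$ is an $H$-splitting, and $\rho(T_P)<1$.*

*Proof.* Write $A=I-S-Q$, so that $Q$ consists of the entries of $I-A$ not selected for $S$. The hypothesis $\langle A\rangle u>0$ and the definition (3.1) read

$$|S|u+|Q|u<u,\qquad \beta_i=\frac{(u-|Q|u+|S|u)_i}{(|S||A|u)_i}. \tag{3.2}$$

In particular $0<|A|u<2u$. Since $S$ has no zero row, $0<|S||A|u<2|S|u<u-|Q|u+|S|u$, and so $\beta_i>1$.

Fix $i$, and for real $t$ put

$$C(t)=I-(I+tS)A=Q+S(I-tA),\qquad f(t)=(|C(t)|u)_i .$$

The function $f$ is convex, being a positive combination of absolute values of affine functions. By (3.2), $f(0)<u_i$. Since $A$ has unit diagonal and $\beta_i>1$, we have $|I-\beta_iA|=\beta_i|A|-I$. The triangle inequality and (3.2) therefore give

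$$f(\beta_i)\le\bigl(|Q|u+\beta_i|S||A|u-|S|u\bigr)_i=u_i .$$

By convexity, $f<u_i$ on $[0,\beta_i)$. Row $i$ of $I-PA$ is row $i$ of $C(\alpha_i)$, so $(|I-PA|u)_i=f(\alpha_i)<u_i$. As $i$ was arbitrary, $\|I-PA\|_u<1$, and Lemma 2.1 applies with $K=PA$. □

**Remark 3.1.** The rule for choosing $k_i$ was never used. With $\beta_i$ defined by (3.2), the same proof works for every matrix $S$ obtained from $I-A$ by replacing some entries by zero, as long as $S$ has no zero row. Zero rows can also be allowed: if row $i$ of $S$ vanishes, then $f(t)=f(0)<u_i$ for all $t$, and $\alpha_i$ is unrestricted.

Miao and Zheng ask in [8, Remark 3.1] for bounds that are independent of $u$. Formula (3.2) gives one answer. It is analogous to the classical range $0<\omega<2/(1+\rho(|I-A|))$ of the SOR parameter for $H$-matrices with unit diagonal [9].

**Corollary 3.2.** *Let $A$ be as in Theorem 3.1, and let $\mu=\rho(|I-A|)$. Then $\mu<1$. If $P=P_{\max}(\alpha)$ with $\alpha_i\ge0$ and $\alpha_i\mu<1$ for all $i$, then $M_P$ is nonsingular, $PA=M_P-N_P$ is an $H$-splitting, and $\rho(T_P)<1$.*

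*Proof.* Put $B=|I-A|=|S|+|Q|$. Any $u$ as in Theorem 3.1 gives $\mu\le\|B\|_u<1$. Choose $r\in(\mu,1)$ with $\alpha_ir<1$ for all $i$, and let $v=\sum_{m\ge0}(B/r)^me$. Then $v>0$ and $Bv=r(v-e)<rv$. Consequently $\langle A\rangle v>0$ and $|A|v\le(1+r)v$. Moreover, $v-Bv\ge(r^{-1}-1)Bv\ge(r^{-1}-1)|S|v$, so

$$v-|Q|v+|S|v=(v-Bv)+2|S|v\ge(r^{-1}+1)|S|v\ge r^{-1}|S||A|v.$$

The bounds (3.2) belonging to $v$ thus satisfy $\beta_i\ge1/r>\alpha_i$, and Theorem 3.1 applies. □

## 4. Examples

The following examples show that the strict upper bounds in Section 3 cannot in general be replaced by weak ones.

**Example 4.1.** Let $0<c<1$ and

$$A=\begin{bmatrix}1&-c\\-c&1\end{bmatrix},\qquad\text{so that}\qquad P_{\max}(\alpha)=\begin{bmatrix}1&\alpha_1c\\ \alpha_2c&1\end{bmatrix}.$$

Up to a positive factor, the admissible weight vectors are $u=(1,s)^T$ with $c<s<1/c$. Formula (3.1) gives

$$\beta_1=\frac{1+cs}{c(c+s)},\qquad \beta_2=\frac{c+s}{c(1+cs)}.$$

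Take $\alpha_i=\beta_i$ for $i=1,2$. The diagonal entries $1-\beta_ic^2$ of $M_P$ are positive, so $T_P$ is defined. However, $\det P=1-\beta_1\beta_2c^2=0$. Hence $I-T_P=M_P^{-1}PA$ is singular, and $\rho(T_P)\ge1$.

**Example 4.2.** For the same matrix, $\mu=c$. Taking $s=1$ in Example 4.1 shows that convergence fails at $\alpha_1=\alpha_2=1/\mu$. Thus, for each $\mu\in(0,1)$, the number $1/\mu$ is the best common upper bound on the parameters that depends on $\mu$ alone. Theorem 3.1 can still allow a larger parameter in an individual row: here $\beta_1>1/\mu$ whenever $c<s<1$.
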